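\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\supp}{supp}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\renewcommand{\labelitemi}{$\diamond$}

\title{Recursive Underapproximation Stalls\\ on Matrices of Bounded Nonnegative Rank}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Nonnegative Matrix Underapproximation was introduced to compute nonnegative factorizations one rank-one term at a time. Each step subtracts the best nonnegative rank-one matrix that leaves a nonnegative residual.

We prove that this recursion has no convergence guarantee in terms of the nonnegative rank, even when every step is solved to global optimality. For every $\eta>0$ there is a constant $r$ such that, for all large $n$, some $n\times n$ matrix has an exact nonnegative factorization with $r$ terms, while the relative error of the recursion is at least $1-\eta$ after $n^c$ steps. The exponent $c>0$ is absolute. The matrices are separable, and the result holds however ties are broken. Since $O(n)$ steps always reach any fixed accuracy, the worst-case number of steps is $n^{\Theta(1)}$ at every sufficiently large fixed nonnegative rank.

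The proof has two main parts. The first makes the recursion unpack a prescribed matrix from a matrix of much smaller rank. The second is a sequence of disjoint rectangles of small total area which meets all large rectangles very quickly.
\end{abstract}

\section{Introduction}

Nonnegative Matrix Factorization (NMF) approximates a matrix $M\in\mathbb{R}^{m\times n}_+$ by a product $VW$, with $V\in\mathbb{R}^{m\times r}_+$ and $W\in\mathbb{R}^{r\times n}_+$. As no cancellation is possible, the $r$ rank-one terms can often be read as parts of the data \cite{LS}. The smallest $r$ for which $M=VW$ is possible is the \emph{nonnegative rank} of $M$. Computing it is NP-hard \cite{Vav}. An important tractable case is that of \emph{$r$-separable} matrices, whose columns are all nonnegative combinations of at most $r$ of them. These can be factorized exactly in polynomial time \cite{AGKM}.

Without sign constraints, a best approximation of rank $r$ is obtained by subtracting a best rank-one approximation $r$ times. Gillis and Glineur \cite{GG} carried this idea over to NMF. To keep the residual $R$ nonnegative, they solve at each step the rank-one \emph{Nonnegative Matrix Underapproximation} problem
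\begin{equation}
\min_{v\ge0,\ w\ge0}\ \|R-vw\|_F^2\quad\text{such that}\quad vw\le R, \tag{NMU1}\label{NMU1}
\end{equation}
where $v$ is a column and $w$ is a row. The resulting method, recursive NMU (R-NMU), gives sparse factors and can be stopped as soon as the error is acceptable.

This leaves a basic question. If $M$ really is a sum of $r$ parts, how many steps does R-NMU need to explain most of it? Problem \eqref{NMU1} is NP-hard \cite{GG}, so we grant the method exact solutions and study the recursion itself. A greedy method cannot be expected to finish in $r$ steps, but one would hope for some bound depending only on $r$ and the accuracy.

In this paper, we show that no such bound exists, even for separable matrices. Section~\ref{sec:rec} states the result and discusses earlier work. Section~\ref{sec:control} shows how to prescribe the steps of the recursion, and uses this to reduce the rank of an instance. Section~\ref{sec:target} constructs a binary matrix whose rectangles can be destroyed while almost all of its entries survive. Section~\ref{sec:proof} combines the two constructions.

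\section{Recursive Nonnegative Matrix Underapproximation}\label{sec:rec}

\subsection{Convergence of the recursion}

A \emph{run} of R-NMU on $M$ is a sequence $R_1=M$, $R_{k+1}=R_k-v_kw_k$, in which $(v_k,w_k)$ is a globally optimal solution of \eqref{NMU1} for $R_k$.

\begin{theorem}\label{thm:main}
There is an absolute constant $c>0$ with the following property. For every $\eta\in(0,1)$ there is an integer $r$ such that, for all sufficiently large $n$, there is a nonzero $r$-separable matrix $M\in\mathbb{R}^{n\times n}_+$ on which every run of R-NMU satisfies
\[
\|R_{k+1}\|_F\ \ge\ (1-\eta)\,\|M\|_F\qquad\text{for all }k\le n^c .
\]
\end{theorem}

The dependence on $n$ is optimal up to the value of $c$. Indeed, removing the heaviest row is always feasible, so $\|R_{k+1}\|_F^2\le(1-1/n)^k\|M\|_F^2$.

It is also necessary that $r$ grow as $\eta\to0$. If $M$ is a sum of $r$ nonnegative rank-one matrices, one of them, say $U$, has $\langle M,U\rangle\ge\|M\|_F^2/r$, and hence $\|M-U\|_F^2\le(1-1/r)\|M\|_F^2$. This argument cannot be iterated, because the nonnegative rank of the residual may increase.

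The matrix of Theorem~\ref{thm:main} carries almost all of its norm in one binary block, called the \emph{target}. The rest of the matrix is light, but it always offers a better step than the target does. These steps also remove tiny rectangles from the target, placed so that the remaining all-ones rectangles shrink faster than the steps do. The light part must therefore contain a long list of instructions. The main difficulty is to store this list in a matrix of bounded nonnegative rank.

\subsection{Weights and gains}

It is convenient to give the rows and columns positive weights $\mu(x)$ and $\nu(y)$, and to use the norm $\|R\|^2=\sum_{x,y}\mu(x)\nu(y)R(x,y)^2$. Multiplying row $x$ by $\sqrt{\mu(x)}$ and column $y$ by $\sqrt{\nu(y)}$ turns weighted runs into ordinary runs and conversely. It also preserves separability. The \emph{mass} of a set of entries is its contribution to $\|R\|^2$. A \emph{rectangle} is the product of a set of rows and a set of columns.

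An \emph{underapproximation} of $R$ is a matrix $vw\le R$ with $v,w\ge0$. Its \emph{gain} is $\|R\|^2-\|R-vw\|^2$, and $g(R)$ denotes the largest gain. The gain is a sum over entries, so we may speak of the gain on any set of entries. It is at most the mass of those entries of the set which lie in $\supp v\times\supp w$. The gain at an entry is a concave, strictly increasing function of $v(x)w(y)\in[0,R(x,y)]$ that vanishes at $0$. Moreover, $0\le R'\le R$ implies $g(R')\le g(R)$.

We write $R\Rightarrow R'$ if every run on $R$ reaches $R'$, padded with zero rows and columns, after finitely many steps. This relation is transitive. The notation $\log$ refers to base two, and $[\,\cdot\,]$ is the indicator of a condition. We use the following consequence of Hoeffding's inequality and the union bound.

\begin{quote}
\emph{Sampling.} Given $N\ge2$ events in a probability space and $0<\xi<1$, there is a multiset of $O(\xi^{-2}\log N)$ points in which the frequency of each event is within $\xi$ of its probability.
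\end{quote}

\subsection{Related work}

Gillis and Glineur \cite{GG} proved sparsity properties of the factors, and observed experimentally that the recursion has a larger error than methods which optimize all factors together. Gillis and Plemmons \cite{GP11,GP13} studied its ability to recover materials in hyperspectral images. Further variants and applications appear in \cite{CG,TS}, and a different sequential scheme in \cite{BGV}. We know of no earlier result deciding whether the number of steps of R-NMU is bounded in terms of the nonnegative rank and the accuracy.

Two known facts suggest that it might be. Unconstrained greedy approximation in a Hilbert space has dimension-free rates \cite{DT}. For binary matrices, each step of R-NMU removes a maximum edge biclique \cite{GG}. Such a biclique never separates identical rows or columns, so the recursion ends after at most $4^r$ steps on a binary matrix of rank $r$.

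Our construction borrows three ideas. Storing a sequence of bits in one real number, and extracting them with piecewise linear operations, is the method of Siegelmann and Sontag \cite{SS}. Squares of linear forms are a standard source of low-rank matrices without large positive rectangles; see \cite{FMPTW}. Finally, families of disjoint subcubes with a complicated complement arise in the clique versus independent set problem \cite{Yan,Goos,BBGJK}, and the device of making subcubes disjoint by appending an index is described in \cite{BBGJK}. Those works bound the covering number of the complement of one finite family. We need to bound the largest remaining rectangle along an entire infinite sequence, and we give a separate construction.

\section{Programming the recursion}\label{sec:control}

\subsection{Control rows}

We first build a low-rank matrix whose many columns behave as if they had disjoint supports. Fix $d\ge2$, and let $q$ be a prime that is large in terms of $d$. Let $\mathcal P$ be the set of the $q^d$ polynomials of degree less than $d$ over $\mathbb F_q$. A \emph{table} is a map $\varphi:\{1,\dots,2d\}\times\mathbb F_q\to\{-1,0,1\}$. For $p\in\mathcal P$ we put $\varphi(p)=\sum_{i=1}^{2d}\varphi(i,p(i))$.

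\begin{lemma}\label{lem:tables}
There are a constant $C_d$ and a multiset $\Phi$ of $q^{O(d)}$ tables such that, for $\varphi$ uniform in $\Phi$, the law of $\varphi(p)$ does not depend on $p$, and
\[
\Pr[\varphi(p)=1]\ge \frac1{C_d},\qquad
\Pr[\varphi(p)\ne0\text{ for all }p\in J]\le \frac{C_d}{|J|}\quad(\emptyset\ne J\subseteq\mathcal P).
\]
\end{lemma}

\begin{proof}
First take a table with independent uniform entries. Then $\Pr[\varphi(p)=1]\ge3^{-2d}$. The sets $\{(i,p(i)):i\le 2d\}$ have $2d$ points, and two of them share fewer than $d$. By the sunflower lemma \cite{ER}, $J$ contains $k\ge(|J|/(2d)!)^{1/(2d)}$ polynomials whose sets pairwise intersect in one common kernel. If $k\ge2$, condition on the entries in the kernel. Their sum has absolute value less than $d$, and each of the $k$ sets has more than $d$ private points. So the $k$ events $\varphi(p)=0$ are conditionally independent, each with probability at least $3^{-2d}$. The second probability is therefore at most $(1-3^{-2d})^k=O_d(1/|J|)$.

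Now sample with accuracy $q^{-d}$, and replace each sampled table by all its shifts $(i,b)\mapsto\varphi(i,b+p_0(i))$, $p_0\in\mathcal P$. A shift changes $\varphi(p)$ into $\varphi(p+p_0)$. Hence both bounds persist and the laws become equal.
\end{proof}

On $\Omega=\mathbb F_q\times\mathbb F_q\times\Phi$ define
\[
f_p(u,b,\varphi)=[\,p(u)=b\,]\ \varphi(p)^2 .
\]
These functions have the following properties.
\begin{itemize}
\item[(F1)] We have $0\le f_p\le4d^2$. The mean of $f_p^2$ does not depend on $p$, and is at least $1/(C_dq)$.
\item[(F2)] If $|J|\ge2$ and $p\in J$, the points where all $f_{p'}$, $p'\in J$, are nonzero carry at most a fraction $1/(100|J|)$ of $\sum_\omega f_p(\omega)^2$.
\item[(F3)] $f_p(\omega)$ is a sum of $4d^2q^4$ products of a $\{0,\pm1\}$-valued function of $\omega$ and a $\{0,1\}$-valued function of $p$.
\end{itemize}
For (F2), two polynomials agree in fewer than $d$ points, so the fraction is at most $(2d)^4\cdot dq^{-2}\cdot C_d|J|^{-1}\cdot C_dq$. For (F3), expand the square, and sum over the possible values of $u$, of $b$, and of $p$ at the two arguments involved.

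A \emph{control system} consists of \emph{gates} $j$, each with a set of columns $W_j$ and a \emph{color}. Gates of the same color have disjoint sets $W_j$ and are assigned distinct polynomials $p_j$. We write $f_j=f_{p_j}$, and say that a color \emph{uses} the columns of its gates. Each color has its own \emph{control rows}, of equal weight, indexed by $(\omega,i)\in\Omega\times\{1,\dots,\kappa\}$. The entry of such a row in column $y$ is
\[
f_j(\omega)\,\pi_j(i,y)\qquad\text{if $y\in W_j$ for a gate $j$ of this color,}
\]
and is zero otherwise. Here the numbers $\pi_j(i,y)$ are positive. A color with a single gate may be declared \emph{plain}, which means that $\Omega$ is replaced by one point and $f_j=1$. For a set $U$ of columns, $m_j(U)$ is the mass of the rows of the color of $j$ on $U\cap W_j$.

We say that $vw\ne0$ is \emph{locked} on $j$ if $\supp w\subseteq W_j$ and $v$ vanishes on the control rows of all other colors.

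\begin{lemma}\label{lem:lock}
Suppose that $m_j(W_j)\le4\Delta$ for all $j$. Suppose also that, whenever $U$ is the set of columns used by each of $h\ge2$ given colors, $m_j(U)\le\Delta/(4h)$ for all gates $j$ of these colors. Then an underapproximation which gains more than $\Delta/4$ on the control rows is locked on some gate. This remains true after entries have been decreased.
\end{lemma}

\begin{proof}
Call a color active if $v$ is nonzero on one of its rows. An active color uses all of $\supp w$. Let $J$ be the set of its gates whose columns meet $\supp w$. If $v(\omega,i)>0$, then $f_j(\omega)>0$ for all $j\in J$. Hence the gain on this color is at most $\max_{j\in J}m_j(\supp w)$, and by (F2) it is at most one hundredth of this when $|J|\ge2$. If $h\ge2$ colors are active, their total gain is at most $\Delta/4$. If one is active and $|J|\ge2$, its gain is at most $\Delta/25$. So exactly one color is active, and $|J|=1$.
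\end{proof}

\subsection{Unpacking a column}\label{sec:machine}

We now make the recursion subtract a prescribed list of rank-one matrices, whose left factors are all stored in a single column.

Let $\tau$ be a power of two, large in terms of $d$, with $q\le\tau\le q^d$. Let $N$ be a nonnegative matrix, let $X'$ be a set of its rows of total weight at most $2$, and let $a>0$. Suppose that
\begin{equation}\label{eq:Nplus}
N^+=N+a\sum_{s=0}^{T}u_s\one_{B_s}^\top,\qquad T\le\tau^{1/3},\qquad g(N^+)\le\tau a^2 .
\end{equation}
Here each $B_s$ is a set of columns of total weight at most $2$, and each $u_s$ is supported on $X'$. The vector $u_0$ has arbitrary entries in $[0,1]$. For $s\ge1$, the entries of $u_s$ lie in $\{0,2^{-e_s}\}$, for an integer $0\le e_s\le\tau^{1/3}$. We border $N^+$ with new columns and new rows as follows.

\paragraph{Registers.}
The new columns are called \emph{registers} and have weight $\tau^{-2}$. Put $\alpha=a\tau^2$. A register with \emph{content} $\xi:X'\to[0,2]$ has entries $\alpha\xi(x)$ on $X'$, and zeros on the other rows of $N$. Each gate \emph{reads} $\kappa=1000$ registers: the one or two named below, and private registers of content $1$. A gate may also \emph{write} to a register with a coefficient $c$. This subtracts from its content $c$ times the pointwise minimum of the contents read. Every register is read by exactly one gate, and is written to by at most one, earlier, gate.

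\paragraph{The program.}
Define functions $\theta_s:X'\to[0,1]$ backwards, by $\theta_{T+1}=u_0$ and
\[
\theta_s(x)=\begin{cases}(1-\theta_{s+1}(x))/4&\text{if }u_s(x)\ne0,\\ 1-(1-\theta_{s+1}(x))/4&\text{if }u_s(x)=0.\end{cases}
\]
One register, the \emph{input register}, initially contains $\theta_1$. Every other register initially contains a constant; for a register that is written to, this is the constant term of its formula below. For $s=1,\dots,T$ in turn we use these gates.
\begin{enumerate}
\item Read $\theta_s$ and write two copies of $1-\theta_s$.
\item Read one copy of $1-\theta_s$ and write two copies of $1-(1-\theta_s)=\theta_s$.
\item Read $\theta_s$ and $1-\theta_s$, and write $1-4\min(\theta_s,1-\theta_s)=\theta_{s+1}$.
\item Read $\theta_s$ and the constant $\frac12$, and write $\xi=2-4\min(\theta_s,\frac12)$. Then $\min(\xi,1)=[u_s\ne0]$.
\item Apply $e_s$ times the pair of gates $\xi\mapsto1-\frac12\min(\xi,1)$ and $\xi\mapsto1-\xi$. Now $\min(\xi,1)=u_s$.
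\item An \emph{output gate} for the term $s$ reads $\xi$.
\end{enumerate}
Finally, an output gate for the term $0$ reads $\theta_{T+1}$. There are $O(\tau^{2/3})$ gates, and hence at most $\tau$ registers. Number the gates $j=1,2,\dots$ in this order.

The \emph{pattern} $w_j$ of gate $j$ is a row vector. It equals $1$ on the registers read, and $c$ on a register written to with coefficient $c$. For the output gate of the term $s$, it equals $\tau^{-2}$ on $B_s$. It vanishes elsewhere, and $W_j=\supp w_j$. Note that
\[
n_j:=\tau^2\sum_y\nu(y)w_j(y)^2\in[\kappa,\kappa+16].
\]

\paragraph{Control rows.}
Each gate shares registers with at most four others. So the gates that are not output gates can be given five colors. The output gates receive further colors, possibly plain, in any way such that gates of equal color have disjoint sets $B_s$. Choose the row weights so that $\sum_\omega\mu(\omega,i)f_j(\omega)^2=\tau^{-4}$. If $y_{j,1},\dots,y_{j,\kappa}$ are the registers read by $j$, set
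\[
\pi_j(i,y)=a\tau^7\lambda_j\Big(w_j(y)+\tfrac12[\,y=y_{j,i}\,]\Big).
\]
The factors $\lambda_j$ fix the order of execution. Put
\[
\beta=a^2\tau^8=\alpha^2\tau^4,\qquad\Delta=\kappa^2\beta,\qquad\gamma_j=\lambda_j^2\beta\kappa(n_j+1).
\]
Take the largest $\lambda_j\in\tau^{-2}\mathbb Z$ for which $\gamma_j\le(2-j/(2\tau))\Delta$. Then
\begin{equation}\label{eq:order}
1\le\lambda_j^2\le2,\qquad\Delta\le\gamma_j\le2\Delta,\qquad\gamma_j-\gamma_{j+1}\ge\Delta/(4\tau)>\alpha^2 .
\end{equation}
Call the bordered matrix $\widetilde N$. By (F1), its new rows have total weight at most $1/\tau$, as do its new columns. All new entries are at most $a\tau^8$.

\begin{lemma}\label{lem:machine}
$\widetilde N\Rightarrow N$.
\end{lemma}

\begin{proof}
Throughout a run, the gain outside the control rows is at most
\begin{equation}\label{eq:rest}
g(N^+)+2\cdot\tau^{-1}\cdot4\alpha^2\le\alpha^2 .
\end{equation}
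Lemma~\ref{lem:lock} applies. Indeed, $m_j(W_j)=\gamma_j+\lambda_j^2\beta\kappa/4\le4\Delta$. The registers that $j$ shares with other gates contribute at most $2\beta\kappa(16+2\cdot\frac94)\le\Delta/20$ to $m_j$, and none of them is used by three colors. A set $B_s$ contributes at most $\Delta\tau^{-2}$, and there are fewer than $\tau$ colors.

To \emph{execute} gate $j$ is to subtract $v_jw_j$, where $v_j$ is defined as follows. On the rows $(\omega,i)$ of the color of $j$ it equals $a\tau^7\lambda_jf_j(\omega)$. On $X'$ it equals $\alpha$ times the minimum of the contents read. Elsewhere it is zero. Executing the gates in order is feasible and carries out the program. The output gate of the term $s$ subtracts $au_s\one_{B_s}^\top$ from the original block. The execution of $j$ gains $\gamma_j$ on the control rows.

Suppose that exactly the gates before $j$ have been executed. We show that $v_jw_j$ is the only optimal product.

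\emph{A sharp bound on the control rows.} Let $vw$ be locked on a gate $l\ge j$. Write $w(y)=z(y)w_l(y)$ on $W_l$, and rescale $v,w$ so that $\max z=1$. Put $z_i=z(y_{l,i})$ and $\zeta=\min_iz_i$. We claim that the gain on the control rows is at most
\begin{equation}\label{eq:sharp}
\gamma_l-\tfrac12\beta(1-\zeta).
\end{equation}
Fix $\omega$ with $f_l(\omega)>0$, and write $v(\omega,i)=a\tau^7\lambda_lf_l(\omega)b_i$. Feasibility gives $b_iz_i\le\frac32$, and $b_iz(y)\le1$ for $y\ne y_{l,i}$. We first check that
\begin{equation}\label{eq:kink}
\sum_i(1-b_iz_i)\ge\tfrac12(1-\zeta).
\end{equation}
If no $z_i$ equals $1$, then all $b_i\le1$ and \eqref{eq:kink} is clear. Otherwise, order the indices so that $1=z_1\ge z_2\ge\dots\ge z_\kappa=\zeta$. Then $b_i\le1$ for $i\ge2$, while $b_1-1\le b_1(1-z_2)\le\frac32(1-z_2)$. The sum is therefore at least $-\frac32(1-z_2)+(1-z_2)+(1-\zeta)$, which proves \eqref{eq:kink}.

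Since $(\frac32-b)^2\ge\frac14+(1-b)$ for all $b$, the mass left on the entries $((\omega,i),y_{l,i})$ is at least $\lambda_l^2\beta\big(\kappa/4+(1-\zeta)/2\big)$. Subtracting this from $m_l(W_l)$ gives \eqref{eq:sharp}.

\emph{The optimal step.} Let $vw$ be optimal. By \eqref{eq:rest} it gains at least $\gamma_j-\alpha^2$ on the control rows, so it is locked on a gate $l$. An executed gate has mass at most $\beta\kappa/2$ left, so $l\ge j$. By \eqref{eq:order} and \eqref{eq:sharp}, $l=j$.

Outside the control rows, feasibility on the registers read gives $\zeta v\le v_j$, and hence $\zeta vw\le v_jw_j$. By concavity, the gain of $v_jw_j$ there is at least $\zeta$ times that of $vw$. So $vw$ gains at most $(1-\zeta)\alpha^2$ more than $v_jw_j$ outside the control rows, and at least $(1-\zeta)\beta/2$ less on them. This forces $\zeta=1$. Feasibility on the registers read now gives $v\le v_j$ on all rows. Thus $vw\le v_jw_j$, and optimality gives equality.

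\emph{Erasing the registers.} After the last gate, the original block equals $N$. The only nonzero entries of the control rows are at the positions $((\omega,i),y_{j,i})$. On each register they have mass between $\beta/4$ and $\beta/2$. Rows of different colors, or with different indices $i$, now have disjoint supports. By (F2), an underapproximation with $|\supp w|\ge2$ gains at most $\beta/200+\alpha^2$. One supported on an original column gains at most $\alpha^2$. Removing a whole nonzero register gains at least $\beta/4$. So the next steps remove the registers one at a time, and only $N$ remains.
\end{proof}

\subsection{Reducing the rank}

Consider a matrix $R$ with distinguished sets of rows $X_0\subset X'$ and of columns $Y_0\subset Y'$. The block $X_0\times Y_0$ is the \emph{target}, and
\[
Z=(X'\times Y')\setminus(X_0\times Y_0)
\]
is the \emph{workspace}. Let $g^\circ(R)$ be the supremum of the gain outside $Z$, over all nonnegative rank-one matrices that are at most $R$ outside $Z$. Then $g(R)$ is at most $g^\circ(R)$ plus the mass of $Z$.

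The workspace is \emph{$(t,a)$-simple} if its entries lie in $[0,a]$ and the following holds. There are an \emph{exceptional} row $x^*\in X'\setminus X_0$ and an \emph{exceptional} column $y^*\in Y'\setminus Y_0$ outside which the workspace agrees with $a\sum_{s=1}^tu_sb_s^\top$, for some vectors $u_s,b_s$ with entries in $2^{-t}\mathbb Z\cap[-1,1]$. Such a workspace is also $(t+e,2^ea)$-simple for every integer $e\ge0$.

\begin{theorem}\label{thm:compress}
Let $t$ be a sufficiently large power of four. Suppose that the workspace of $R\ge0$ is $(t,a)$-simple, that $g^\circ(R)\le a^2$, and that $X'$ and $Y'$ have weight at most $3/2$. Then there is a nonnegative matrix $\widetilde R\Rightarrow R$ whose workspace is $(\sqrt t,\,t^{336}a)$-simple. It is obtained by adding $t^{O(1)}$ rows to $X'$ and columns to $Y'$, of total weight at most $1/t$ on each side. Outside the workspace, old entries are unchanged and new entries are zero.
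\end{theorem}

\begin{proof}
Take $\tau=t^{21}$, $d=210$ and a prime $q\in[t^{1/10},2t^{1/10}]$. We apply Lemma~\ref{lem:machine} twice, the second time to the transpose.

\emph{First application.} Let $Z_0$ be $Z$ without the exceptional row and column. It is a disjoint union of two rectangles. Expand the vectors $u_s,b_s$ in binary and pad with empty rectangles. This writes $R/a$ on $Z_0$ as a sum of exactly $t^4$ terms $c\one_Q$, where $Q$ is a rectangle inside one of the two, $c=\pm2^{-e}$ and $0\le e\le2t$. For each term,
\[
\one_{Z_0}-c\one_Q=(1-|c|)\one_{Z_0}+|c|(\one_{Z_0}\mp\one_Q)
\]
is a sum of at most $4t+3$ matrices $2^{-e'}\one_{Q'}$, with $Q'\subseteq Z_0$ a rectangle and $0\le e'\le2t$.

Let $N^+$ be obtained from $N=R$ by setting all entries of $Z_0$ to $t^4a$, and all entries of $X'\times\{y^*\}$ to $a$. Then $N^+$ has the form \eqref{eq:Nplus} with $T\le t^6$, the term $0$ accounting for $y^*$. Indeed, $g(N^+)\le a^2+4t^8a^2\le\tau a^2$. Give each output gate its own plain color, and call the $\kappa(T+1)$ rows of these colors \emph{output rows}. Lemma~\ref{lem:machine} gives a matrix $R'\Rightarrow R$. Add its new rows and columns to $X'$ and $Y'$. All workspace entries of $R'$ are at most $a_1=\tau^8a$.

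\emph{Second application.} Replace the output rows and the row $x^*$ by the constant $a_1$ on $Y'$. The entries of an output row were integer multiples of $a$. So the increase of this row is $a_1\sum_{e=0}^{8\log\tau}2^{-e}\chi_e$, with binary vectors $\chi_e$. After transposition we again have the form \eqref{eq:Nplus}, with $a_1$ in place of $a$. There are at most $t^7$ terms, each $B_s$ is a single row, and the term $0$ accounts for $x^*$. The largest gain is at most $a^2+4a_1^2\le\tau a_1^2$.

Terms with the same $e$ belong to different rows, so their output gates can share a color. Thus $O(\log t)$ colors suffice. Lemma~\ref{lem:machine} gives $\widetilde R\Rightarrow R'$. Add the new rows and columns to $X'$ and $Y'$. All workspace entries are now at most $a_2=\tau^8a_1=t^{336}a$.

\emph{The new workspace.} Declare the two input registers, one column and one row, exceptional. Outside them, the workspace is the sum of $O(1)$ constant rectangles and of the control rows and control columns of $O(\log t)$ colors. By (F3), it is a sum of $O(q^4\log t)\le\sqrt t$ products of a $\{0,\pm1\}$ vector and a vector of integer multiples of $a$ bounded by $a_2$. Since $\log(a_2/a)\le\sqrt t$, it is $(\sqrt t,a_2)$-simple.
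\end{proof}

\section{A target that loses its rectangles}\label{sec:target}

From now on $\varepsilon=10^{-9}$, and $\eta\in(0,1)$ is fixed.

\subsection{Disjoint subcubes}\label{sec:cubes}

A subcube $H$ of a Boolean cube has \emph{width} $b$ if it fixes $b$ coordinates. With addition modulo two, the set $\{(x,y):x+y\in H\}$ is then a union of $2^b$ disjoint rectangles. We construct disjoint subcubes in levels $\ell\ge\ell_0$, where $\ell_0$ is a large constant such that $\sum_{\ell\ge\ell_0}2^{-\varepsilon\ell}\le\eta/2$. Level $\ell$ gives about $2^\ell$ rectangles, but leaves no rectangle of area much larger than $2^{-1.9\ell}$. We write $\Pr(A)$ for the density of a subset $A$ of a cube.

Level $\ell$ has three groups of new coordinates: a \emph{block} $D_\ell$ of $\lceil\varepsilon\ell\rceil$ bits, an \emph{index} of $\lceil\varepsilon\ell\rceil$ bits, and a \emph{seed} of $\lceil\frac13\log\ell\rceil$ bits. For each value $\sigma$ of the seed, choose a set $\Gamma_{\ell,\sigma}$ consisting of one coordinate of each block $D_i$, $\ell_0\le i<\ell$. We require that
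\begin{equation}\label{eq:design}
|\Gamma_{\ell,\sigma}\cap\Gamma_{\ell',\sigma'}|\le\ell^{0.05}\qquad\text{whenever }\ell'\le\ell\text{ and }(\ell',\sigma')\ne(\ell,\sigma).
\end{equation}
Independent uniform choices achieve this with positive probability. Indeed, each intersection has mean $O(\log\ell)$, so by Chernoff's bound the total probability of failure is at most $\sum_{\ell\ge\ell_0}\ell^22^{-\ell^{0.05}}<1$.

Put $\rho_\ell=\lfloor\ell^{0.9}\rfloor$. The subcubes of level $\ell$, whose union is denoted by $P_\ell$, are defined recursively. Each has width at most $2\ell$. It fixes $D_\ell$ to zero, the index to a value of its own, and the seed to some value $\sigma$. All its points have at most $\rho_\ell$ zeros on $\Gamma_{\ell,\sigma}$.

Suppose that the levels $i<\ell$ have been defined. Each of the following partial assignments excludes membership in $P_i$. We call them \emph{certificates} against $i$, and give them costs.
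\begin{itemize}
\item[(a)] One bit of $D_i$ equal to $1$. The cost is $2\log\ell$.
\item[(b)] A value $\sigma$ of the seed of level $i$, together with $\rho_i+1$ zeros on $\Gamma_{i,\sigma}$. The cost is $i^{0.95}+\log\ell$.
\item[(c)] A value of the index of level $i$ and, if some subcube has this index, one bit contradicting that subcube. The cost is $\varepsilon i+3\log\ell$.
\end{itemize}
The number of bits fixed by a certificate is at most its cost. There are at most $\ell$, $2^{i^{0.95}}$ and $4i2^{\varepsilon i}$ certificates of the three kinds against $i$. So the sum of $2^{-\text{cost}}$ over all of them is at most $3/\ell$.

A \emph{term} of level $\ell$ is specified by a seed $\sigma$, a set $I$ of at most $\rho_\ell$ earlier levels, and one certificate against each $i\in I$, of total cost at most $0.99\,\varepsilon\ell$. The term imposes these certificates. For every earlier level $i\notin I$, it also sets the coordinate in $\Gamma_{\ell,\sigma}\cap D_i$ to $1$. Inconsistent terms are discarded. The number of terms is at least one, and at most
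\[
2\ell^{1/3}\,2^{0.99\varepsilon\ell}(1+3/\ell)^\ell\le2^{\varepsilon\ell}.
\]
Each term gives a subcube of level $\ell$: in addition, fix $D_\ell$ to zero, the seed to $\sigma$, and the index to the number of the term.

These subcubes have the announced properties. They are disjoint from each other and from all earlier ones. Their width is at most $(1+4\varepsilon)\ell$, and for large $\ell$ it is at least $\ell$. Also $\Pr(P_\ell)\le2^{-\varepsilon\ell}$.

\begin{lemma}\label{lem:hit}
Let $\ell$ be sufficiently large, and let $A,B$ be subsets of the cube on the coordinates of the levels below $\ell$. Suppose that $A+B$ avoids every $P_i$, $i<\ell$, and that $\Pr(A)\Pr(B)\ge2^{-1.9\ell}$. Then some point of $A+B$ satisfies a term of level $\ell$.
\end{lemma}

\begin{proof}
By symmetry, assume that $\Pr(A)\ge2^{-0.95\ell}$.

\emph{Choice of the seed.} Let $N\in[\ell^{1/3},2\ell^{1/3}]$ be the number of seeds. Delete from each $\Gamma_{\ell,\sigma}$ the coordinates it shares with the sets of the other seeds of level $\ell$. By \eqref{eq:design}, at most $2\ell^{0.39}$ are deleted. The remaining sets $\Gamma'_\sigma$ are disjoint.

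Let $A^*$ consist of those $x\in A$ such that, for every $\sigma$, the set $A$ has relative density at least $\Pr(A)/(2N)$ among the points agreeing with $x$ on $\Gamma'_\sigma$. Then $\Pr(A^*)\ge\Pr(A)/2$. The density of a set is at most the product of the densities of its projections on the sets $\Gamma'_\sigma$. So for some $\sigma$, the densities of the projections of $A^*$ and $B$ have product at least $2^{-2\ell^{2/3}}$.

By the bounded differences inequality \cite{McD}, two subsets of $\{0,1\}^k$ whose densities have product $\xi>0$ contain points at Hamming distance at most $\sqrt{k\ln(1/\xi)}$. Apply this to the projection of $A^*$ and the bitwise negation of the projection of $B$. We obtain $x\in A^*$ and $y\in B$ such that $x+y$ has $O(\ell^{5/6})$ zeros on $\Gamma'_\sigma$. Let $F$ be the subcube of points agreeing with $x+y$ on $\Gamma'_\sigma$. Every point of $F$ has at most $\rho_\ell$ zeros on $\Gamma_{\ell,\sigma}$, and
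\begin{equation}\label{eq:dense}
A+y\text{ has relative density at least }2^{-0.95\ell-o(\ell)}\text{ in }F .
\end{equation}

\emph{Expensive points are rare.} For $z\in F$ define sets of levels $I_2\subseteq I_1\subseteq I$ as follows. The set $I$ consists of the levels $i$ for which $z$ vanishes on $\Gamma_{\ell,\sigma}\cap D_i$, so $|I|\le\rho_\ell$. The set $I_1$ consists of those for which $z$ vanishes on all of $D_i$. The set $I_2$ consists of those $i\in I_1$ for which $z$ has at most $\rho_i$ zeros on $\Gamma_{i,\sigma_i}$, where $\sigma_i$ is the seed of level $i$ in $z$. There are $2^{o(\ell)}$ possibilities for these sets and the seeds $\sigma_i$, $i\in I$.

Let $z$ be uniform in $F$. Since $F$ fixes at most one bit of each block, the inequality
\begin{equation}\label{eq:I1}
\sum_{i\in I_1}\varepsilon i\le2\ell
\end{equation}
fails with probability at most $2^{-2\ell+o(\ell)}$. When it holds, H\"older's inequality gives
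\begin{equation}\label{eq:holder}
\sum_{i\in I_1}i^{0.95}\le\rho_\ell^{0.05}(2\ell/\varepsilon)^{0.95}=o(\ell).
\end{equation}

Next consider the event that \eqref{eq:I1} holds and $\sum_{i\in I_2}i>0.97\ell$. Fix values of $I_2$ and of its seeds that occur in this event. For $i\in I_2$, each smaller element of $I_2$ contributes a zero on $\Gamma_{i,\sigma_i}$, so there are at most $\rho_i$ smaller elements. By \eqref{eq:design} and \eqref{eq:holder}, the set $U=\big(\bigcup_{i\in I_2}\Gamma_{i,\sigma_i}\big)\setminus\Gamma_{\ell,\sigma}$ satisfies
\[
2\ell/\varepsilon\ \ge\ |U|\ \ge\ \sum_{i\in I_2}\big(i-\ell_0-\rho_i\,i^{0.05}-\ell^{0.05}\big)\ \ge\ 0.97\ell-o(\ell).
\]
The point $z$ is uniform on $U$, but these values of $I_2$ and the seeds require it to have at most $\sum_{i\in I_2}\rho_i=o(\ell)$ zeros there. By the union bound, the event has probability at most $2^{-0.97\ell+o(\ell)}$.

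\emph{Choice of the term.} By \eqref{eq:dense}, some $z\in(A+y)\cap F$ satisfies \eqref{eq:I1} and $\sum_{i\in I_2}i\le0.97\ell$. This point contains a certificate of kind (a) against each $i\in I\setminus I_1$, and of kind (b) against each $i\in I_1\setminus I_2$. Since $z\notin P_i$, it contains one of kind (c) against each $i\in I_2$. Their total cost is at most
\[
3\rho_\ell\log\ell+\sum_{i\in I_1}i^{0.95}+0.97\,\varepsilon\ell\le0.99\,\varepsilon\ell .
\]
Hence $z$ satisfies a term with seed $\sigma$.
\end{proof}

\begin{theorem}\label{thm:cubes}
Let $\delta_\ell$ be the largest value of $\Pr(A)\Pr(B)$ over all pairs for which $A+B$ avoids every $P_i$, $i\le\ell$. Then $\delta_\ell=O(2^{-1.9\ell})$.
\end{theorem}

\begin{proof}
Put $\delta=2^{-1.9\ell}$. It suffices to prove $\delta_\ell\le\delta_{\ell-1}/4+\delta$ for large $\ell$. By projecting, we may assume that $A$ and $B$ involve only the levels up to $\ell$. Let $A_0,B_0$ be their projections on the levels below $\ell$, and let $p=\Pr(A_0)\Pr(B_0)\le\delta_{\ell-1}$. If $p\le\delta$, there is nothing to prove.

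Otherwise, let $a(x)$ and $b(y)$ be the densities of the fibers of $A$ and $B$ over $x$ and $y$. If $x+y$ satisfies a term, the sum of these two fibers misses a point, so $a(x)+b(y)\le1$. For $0<u<1$, let $\alpha(u)$ be the relative density of $\{a>u\}$ in $A_0$, and let $\beta(u)$ be that of $\{b>1-u\}$ in $B_0$. Lemma~\ref{lem:hit} gives $\alpha(u)\beta(u)\le\delta/p$. Hence $\alpha(u)+\beta(u)\le1+\delta/p$, and
\[
\Pr(A)\Pr(B)=p\int_0^1\alpha\int_0^1\beta\ \le\ \frac p4\Big(1+\frac\delta p\Big)^2\le\frac p4+\delta .\qedhere
\]
\end{proof}

\subsection{The target matrix}

Let $k_0$ be a sufficiently large multiple of $10^7$. Let $k_s$ be the largest multiple of $10^7$ not exceeding $1.01k_{s-1}$, so that $k_s\ge1.009k_{s-1}$, and put $K_s=2^{k_s}$. \emph{Stage} $s$ consists of the levels $k_{s-1}<\ell\le k_s$. We use the stages $1,\dots,S$. The constant $k_0$ depends only on $\eta$. Asymptotic notation now refers to $k_0\to\infty$, uniformly in $s$ and $S$.

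Within stage $s$ write $K=K_s$. Use Lemma~\ref{lem:tables} with $d=2/\varepsilon$ and a prime $q\in[K^\varepsilon,2K^\varepsilon]$, so that $q^d\ge K^2$. The \emph{colors} of the stage are the pairs $c=(H,L)$, where $H$ is one of its subcubes and $L\in\{1,\dots,100\}$. The \emph{gates} $j$ of color $c$ are the assignments of the coordinates fixed by $H$. They receive distinct polynomials $p_j$. There are at most $K^{2\varepsilon}$ colors, each with at most $K^{1+4\varepsilon}$ gates, and there are at least $K$ gates in all.

A random column $y$ consists of a uniform point $\bar y$ of the cube of the levels up to $k_S$, and independent uniform labels $L_H(y)\in\{1,\dots,100\}$. A random row $x$ consists of a uniform point $\bar x$ and one table $\varphi_c(x)$ for each color. For a gate $j$ of color $c=(H,L)$, put
\[
A_j=\{x:\bar x\text{ extends }j\},\qquad
B_j=\{y:L_H(y)=L,\ \ \bar x+\bar y\in H\text{ for }x\in A_j\}.
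\]
Each row lies in $A_j$ for exactly one gate $j$ of color $c$. Its table $\varphi_c(x)$ is uniform in $\Phi$ conditioned on $\varphi(p_j)=1$. The rectangles $A_j\times B_j$ are pairwise disjoint.

For $0\le s\le S$, let $G_s(x,y)$ be $0$ if $\bar x+\bar y\in P_\ell$ for some $\ell\le k_s$, and $1$ otherwise. Thus $G_s$ is obtained from $G_{s-1}$ by removing the rectangles $A_j\times B_j$ of stage $s$.

\begin{lemma}\label{lem:target}
There are multisets $X_0$ of rows and $Y_0$ of columns, each of size $K_S^{O(1)}$ and with uniform weights of total $1$, such that the following hold.
\begin{itemize}
\item[(T1)] $\|G_s\|^2\ge1-\eta$, and every all-ones rectangle of $G_s$ has mass $O(K_s^{-1.9})$.
\item[(T2)] In stage $s$ we have $K_s^{-1.01}\le\nu(B_j)\le K_s^{-0.99}$. Within a color, these weights differ by a factor of at most $2$.
\item[(T3)] Given $h\ge2$ colors of any stages, and a gate $j$ of one of them, the columns of $B_j$ that belong to a gate of each of the $h$ colors have weight at most $\nu(B_j)/(20h)$.
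\item[(T4)] For a nonempty set $J$ of gates of color $c$, the rows with $\varphi_c(x)(p_j)\ne0$ for all $j\in J$ have weight $O(1/|J|)$.
\end{itemize}
\end{lemma}

\begin{proof}
Consider first the distributions above. Property (T1), with $\eta/2$ in place of $\eta$, follows from the choice of $\ell_0$ and Theorem~\ref{thm:cubes}. Property (T2) follows from the bounds on the widths, with equal weights within a color. The fraction in (T3) is at most $100^{1-h}\le1/(50h)$. Property (T4) follows from Lemma~\ref{lem:tables}.

The zeros of $G_s$ form at most $K_S^{1.01}$ disjoint rectangles. An all-ones rectangle avoids either the rows or the columns of each of them. So it is contained in one of at most $2^{K_S^{1.01}}$ fixed all-ones rectangles, whatever sample is taken. All four properties therefore concern at most $2^{K_S^2}$ sets of rows or of columns. Sampling with accuracy $K_S^{-3}$ preserves them.
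\end{proof}

\subsection{Removing the rectangles}

Theorem~\ref{thm:compress} loses a large power of the number of terms, which is too much for removing the rectangles one by one. We remove them instead with a matrix of very low rank, the \emph{writer} of stage $s$. Put $\Delta=\Delta_s=K^{-5/4}$. The writer has three parts.
\begin{itemize}
\item \emph{Reading columns} $(j,i)$, for each gate $j$ and $1\le i\le d$, of weight $K^{-1.05}$. If $j$ and $j'$ have the same color $c$ and $x\in A_{j'}$, the entry of column $(j,i)$ in row $x$ is
\[
K^{-1/4}f_j\big(i,\,p_{j'}(i),\,\varphi_c(x)\big).
\]
For $x\in A_j$, these $d$ entries equal $K^{-1/4}$. For $x\notin A_j$, one of them is zero, because $p_j$ and $p_{j'}$ agree in fewer than $d$ points. Let $w_j$ equal $1$ on $B_j$, $K^{-1/4}$ on the reading columns of $j$, and $0$ elsewhere. Let $W_j=\supp w_j$.
\item \emph{Writing rows.} They form a control system for these gates and colors, with $\kappa=1$ and $\pi_j=K^{-1/20}w_j$. By (T2), their weights can be chosen so that $\Delta\le m_j(W_j)\le2\Delta$.
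\item \emph{Erasing rows.} They form a second control system, with one color, $\kappa=1$ and $\pi=K^{-1/20}$. Its gates are the single reading columns, and each has mass $\Delta/100$.
\end{itemize}
All other entries of these rows and columns are zero.

There are at most $K^{1.01}$ reading columns. The sum $\sum_\omega\mu(\omega)f_j(\omega)^2$ is $O(K^{-0.14})$ for the writing rows and $O(K^{-0.1})$ for the erasing rows. With (F1) and (F3), this gives the following.
\begin{itemize}
\item[(W1)] The writer has $K^{O(1)}$ rows and columns, of total weight at most $K^{-0.04}$ on each side. Its entries are $O(K^{-1/20})$. It is a sum of at most $K^{7\varepsilon}$ products of a $\{0,\pm1\}$ vector and a vector with entries in $\{0,K^{-1/20},K^{-1/4},K^{-3/10}\}$.
\end{itemize}
We also need bounds on gains.
\begin{itemize}
\item[(W2)] A nonnegative rank-one matrix lying below the entries of the writer gains at most $2\Delta$ on the writing rows and at most $\Delta/100$ on the erasing rows. It gains at most $K^{-1.5}$ on the entries of the reading columns in $X_0$.
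\end{itemize}
The first two bounds follow from Lemma~\ref{lem:lock}, which applies to the writing rows by (T3), and to the erasing rows with $\Delta/100$ in place of $\Delta$. For the third, fix a color, and let $J$ be the set of its gates with a reading column in $\supp w$. If $J\ne\emptyset$, then $\supp v\cap X_0$ has weight $O(1/|J|)$ by (T4). So this color contributes $O(K^{-1.05-1/2})$, and we sum over the colors.

A \emph{state} for stage $s$ is a nonnegative matrix of the following form. Its target is $G_{s-1}$. It contains the writers of some stages $s'\ge s$. It has a workspace, whose sets $X',Y'$ have weight at most $3/2$ and contain no rows or columns of these writers. All other entries are zero. By (T1), the gain on the target is $O(K_s^{-1.88})$. By (W2), every state for stage $s$ therefore satisfies
\begin{equation}\label{eq:gcirc}
g^\circ\le4\Delta_s .
\end{equation}

\begin{lemma}\label{lem:writer}
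Let $R$ be a state for stage $s$ which contains the writer of stage $s$, and whose workspace entries are at most $K_s^{-0.629}$. Let $R'$ be obtained by deleting this writer and replacing $G_{s-1}$ by $G_s$. Then $R\Rightarrow R'$, and this takes at least $K_s$ steps.
\end{lemma}

\begin{proof}
Outside the writing and erasing rows of stage $s$, every underapproximation gains $o(\Delta)$. For a gate $j$, consider the submatrix with columns $W_j$ whose rows are $A_j$ and the writing rows of the color of $j$. All its rows are multiples of $w_j$. To \emph{execute} $j$ is to remove this submatrix. These submatrices are pairwise disjoint.

Suppose that all steps so far were executions and that some gate remains. Let $vw$ be optimal. It gains at least $\Delta$, of which at most $\Delta/50$ is outside the writing rows. By Lemma~\ref{lem:lock}, it is locked on a gate $j$, which has not been executed. Comparison with the execution of $j$ shows that it gains at least $m_j(W_j)-\Delta/50$ on the writing rows. The reading columns carry a fraction $o(1)$ of $m_j(W_j)$. So $\supp w$ contains at least half of the weight of $B_j$.

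This gives a better bound on the other rows. The erasing rows vanish on $B_j$, and by (T3) every row of a later writer vanishes on more than half of $B_j$. So $v$ is zero on all of them. The rows of $X'\setminus X_0$ have mass $O(K^{-2})$ on $W_j$. By (T1), the rows of $X_0$ in $\supp v$ have weight $O(K^{-1.88})/\nu(B_j)$, and each has $\nu$-weighted squared norm at most $2\nu(B_j)$ on $W_j$. The gain outside the writing rows is therefore $O(K^{-1.88})$.

If $w$ vanished on a reading column of $j$, its gain on the writing rows would fall short of $m_j(W_j)$ by at least
\[
\Delta\cdot\frac{K^{-1.55}}{2K^{-0.99}}=\tfrac12K^{-1.81}.
\]
Executing $j$ would then be better. So $w$ is positive on all reading columns of $j$, and $v$ vanishes outside $A_j$ and the writing rows of the color of $j$. Thus $vw$ lies below the rank-one submatrix of $j$, and by optimality equals it.

Hence all gates are executed, in some order. The target becomes $G_s$, and the writing rows become zero. From then on, removing a whole nonzero reading column gains at least $\Delta/100$. By Lemma~\ref{lem:lock}, an underapproximation not supported on a single reading column of stage $s$ gains at most $\Delta/400+o(\Delta)$. So the reading columns are removed one at a time, which leaves $R'$.
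\end{proof}

\section{Proof of the main theorem}\label{sec:proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put
\[
t_s=K_s^{10^{-6}},\qquad a_s=2K_s^{-5/8}.
\]
Then $t_s$ is a power of four, $a_s$ is a power of two, and $a_s^2=4\Delta_s$. We construct matrices
\[
M_1\Rightarrow M_2\Rightarrow\dots\Rightarrow M_{S+1}
\]
backwards. The matrix $M_s$ will be a state for stage $s$. It will contain the writers of the stages $s,\dots,\min(S,s+299)$, and its workspace will be $(\sqrt{t_s},\,t_s^{336}a_s)$-simple. For $M_{S+1}$, take $G_S$ bordered by an exceptional row and an exceptional column, both zero and of weight $1/10$.

\emph{The inductive step.} Suppose that $M_{s+1}$ is given. Add the writer of stage $s$ and replace the target by $G_{s-1}$. Call the result $R$. Its workspace entries are at most $t_{s+1}^{336}a_{s+1}\le K_s^{-0.629}$. By Lemma~\ref{lem:writer}, $R\Rightarrow M_{s+1}$ in at least $K_s$ steps.

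If $s+300\le S$, move the rows and columns of the writer of stage $s+300$ into $X'$ and $Y'$. This changes no entry, but makes that writer part of the workspace. We have $K_s^{14}\le K_{s+300}\le K_s^{20}$. So by (W1), the entries of that writer are $O(K_s^{-0.7})\le a_s$, and it contributes at most $K_s^{140\varepsilon}=t_s^{0.14}$ terms. The old workspace contributes $\sqrt{t_{s+1}}\le t_s^{0.51}$ terms. Relative to $a_s$, all the vectors involved need at most $\sqrt{t_{s+1}}+O(k_s)\le t_s$ binary digits. Whether or not a writer was moved, the workspace of $R$ is thus $(t_s,a_s)$-simple. By \eqref{eq:gcirc}, Theorem~\ref{thm:compress} applies and gives $M_s\Rightarrow R$.

Throughout the construction, $X'$ and $Y'$ have weight at most
\[
1.1+\sum_{s\ge1}\big(t_s^{-1}+K_s^{-0.04}\big)\le\tfrac32,
\]
as required.

\emph{The error.} Outside the target, the entries of $M_1$ are $o(1)$, and the total weights are bounded. So $\|M_1\|^2\le1+\eta$. Every run on $M_1$ reaches $G_S$ after at least $K_S$ steps, and residual norms never increase. By (T1), for $k\le K_S$,
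\[
\frac{\|R_{k+1}\|}{\|M_1\|}\ge\sqrt{\frac{1-\eta}{1+\eta}}\ge1-\eta .
\]

\emph{Separability.} Ignore the exceptional column $y^*$ of $M_1$. We claim that the number of distinct rows is then bounded independently of $S$. The number of rows in the writers of the first $300$ stages is so bounded. A row $x\ne x^*$ in $X'\setminus X_0$ is determined by its $\sqrt{t_1}$ coordinates in the simple representation of the workspace, each of which takes boundedly many values. A row in $X_0$ is determined by these coordinates, by the bits of $\bar x$ in the levels up to $k_{300}$, and by its tables for the first $300$ stages. This proves the claim.

Now restore $y^*$. In a class of rows that agree elsewhere, every row is a convex combination of the two rows with the smallest and the largest entry in $y^*$. Hence $M_1^\top$ is $r$-separable, for an $r$ depending only on $\eta$. Transposition does not affect the behavior of the recursion.

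\emph{The size.} By Lemma~\ref{lem:target}, (W1) and Theorem~\ref{thm:compress}, $M_1$ has at most $K_S^C$ rows and columns, for an absolute constant $C$. Given a large $n$, take the largest $S$ with $K_S^C\le n$. Then $K_S\ge n^{1/(1.01C)}$. Absorb the weights into the entries of $M_1^\top$, and pad with zeros to size $n\times n$. This proves the theorem with $c=1/(1.01C)$.
\end{proof}

\begin{remark}
An exact step satisfies every approximation guarantee that a solver for \eqref{NMU1} could offer. So no assumption of near-optimality of the individual steps can yield a dimension-free bound. The theorem does not apply to methods that revise earlier factors, such as the global variant of NMU or the post-processing used in \cite{GG}.
\end{remark}

\section{Conclusion}

We have shown that an exact nonnegative factorization with a bounded number of terms, even a separable one, does not make recursive underapproximation converge at a dimension-free rate. On the matrices of Theorem~\ref{thm:main}, an underapproximation of rank $r$ with zero error can be computed in polynomial time. Yet $n^c$ globally optimal rank-one steps leave almost the whole norm unexplained.

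Our value of $r$ is enormous and our exponent $c$ is tiny. The theorem therefore limits what can be proved about the method, and does not predict its behavior on ordinary data. Two questions remain open. What is the smallest nonnegative rank at which the recursion can stall? At bounded nonnegative rank, can the number of steps be $n^{1-o(1)}$?

\end{document}
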